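# Context Tree Selection: How Far Penalized Likelihood Can Lag Behind the Algorithm Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garivier and Leonardi proved that, with equal tuning parameters, the context tree selected by penalized maximum likelihood (PML) is contained in the tree selected by Rissanen's algorithm Context. We determine how much more data PML needs, in the worst case, for this comparison to be reversed.

Let both parameters be a large multiple of the logarithm of the sample size, and let the depth be limited only by the sample size. Suppose that Context succeeds with $n$ observations. Over all stationary processes, PML needs order $n^2$ observations to recover the whole tree, and $e^{\Theta(n)}$ to recover a truncated tree. The lower bounds come from binary Markov chains that depend on $n$. The first holds for every penalty, even a data-driven one. The second holds for every penalty of at least $(\log m)^{3/4}$ at sample size $m$, which includes BIC.

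Under weak non-nullness and summable continuity with fixed constants, the order for the whole tree is $n^{3/2}$. In this class, with tuning $(\log n)^4$, the Context tree at size $n$ is with high probability contained in the PML tree at size $n^{3/2}$. A chain on three letters shows that the exponent $3/2$ cannot be lowered in either statement.

*Keywords:* algorithm Context, penalized maximum likelihood, variable length Markov chains, sample complexity, lower bounds, deviation inequalities

## 1. Introduction

A context tree records how much of the past a process uses to choose its next symbol. There are two standard ways to estimate it. Rissanen's algorithm Context [14, 5] keeps a node when a local test detects dependence at that node or below it. Penalized maximum likelihood (PML) maximizes the log-likelihood minus a fixed charge for each leaf. Its consistency, notably with the BIC penalty, was established in [7, 11, 15].

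Garivier and Leonardi [12] connected the two methods. They showed that the PML tree is contained in the Context tree whenever the threshold of Context does not exceed the penalty. It was then enough to control over-estimation for Context and under-estimation for PML, and both estimators received the same finite-sample bounds. This raises the question of whether the inclusion can be improved to an approximate equivalence. If Context finds the tree from $n$ observations, how many does PML need?

Later work has treated the two families separately. Garivier and Lerasle [13] obtained oracle inequalities for PML under mixing conditions. Data-driven penalties were studied there and in [10]. Belloni and Oliveira [3] showed that a related pruning estimator can exploit very deep nodes, for instance in renewal processes. Gallo and Leonardi [9] proved impossibility results that apply to all estimators at once. We know of no converse to the inclusion of [12], and of no lower bound separating the sample sizes of the two methods.

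We give matching upper and lower bounds in three settings. The threshold is a large multiple of $\log n$, as the over-estimation bound of [12] requires, and candidate trees may be as deep as the sample is long. The bounds describe the worst case, so the examples depend on $n$.

For recovery of the whole tree of a stationary process, the answer is of order $n^2$. The loss cannot be repaired by tuning: in our example, with high probability no value of the penalty selects the true tree.

For recovery of a truncated tree, which is the criterion used in [7, 12], the answer is exponential in $n$. We construct a binary Markov chain on which, at each sample size from $n$ to $e^{\kappa n}$, Context finds the first $K$ levels of the tree while BIC declares the data independent, both with high probability. Conversely, for every individual sequence, the PML tree of an exponentially long sample contains the Context trees of most of its windows of length $n$.

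Under the assumption used in [12] to control under-estimation, with its constants held fixed, the order for the whole tree is $n^{3/2}$. The lower bound here uses three letters. With the larger tuning $(\log n)^4$, we obtain in this class a direct converse: with high probability, the Context tree at size $n$ lies between the PML trees at sizes $n$ and $n^{3/2}$.

Section 2 defines the estimators and states the results. Section 3 proves them, and Section 4 discusses their scope. Martingale inequalities are collected in Appendix A. Appendix B proves concentration inequalities for long words, including periodic ones.

## 2. Notations and results

Let $A$ be a finite alphabet with $|A|\ge2$. Words are written with the most recent symbol last, and $\varnothing$ is the empty word. A *tree* $T$ is a set of words, its leaves, none of which is a proper suffix of another. The proper suffixes of the leaves form the set $T^\circ$ of internal nodes. We write $h(T)$ for the height, $|T|$ for the number of leaves and $T|_K$ for the truncation at level $K$. The relation $T\preceq T'$ means that every leaf of $T$ is a leaf or an internal node of $T'$.

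Let $(X_t)_{t\in\mathbb Z}$ be a stationary process, with word probabilities $p(w)$, transition probabilities $p(a|w)$ and context tree $T_0$, possibly infinite. A word $w$ with $p(w)>0$ lies outside $T_0^\circ$ exactly when the law of $X_0$ given the whole past is almost surely $p(\cdot|w)$ on the event that the past ends with $w$.

For a finite set $I$ of times, put
$$N_I(w,a)=\#\{t\in I: X_{t-|w|}^{t-1}=w,\ X_t=a\},\qquad N_I(w)=\sum_aN_I(w,a),$$
and $\hat p_I(a|w)=N_I(w,a)/N_I(w)$. The subscript $n$ stands for $I=\{1,\dots,n\}$. With $D$ the Kullback–Leibler divergence and $q$ a law on $A$, set
$$Z_I(w,q)=N_I(w)\,D(\hat p_I(\cdot|w);q),$$
which is $0$ if $N_I(w)=0$. For any partition of $I$ into sets $I_i$, expanding the logarithms gives
$$\sum_iZ_{I_i}(w,q)=Z_I(w,q)+\sum_iZ_{I_i}\big(w,\hat p_I(\cdot|w)\big).\tag{2.1}$$
Thus $Z_I$ is subadditive in $I$, and the left side is smallest at $q=\hat p_I(\cdot|w)$.

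We use the largest depth bound allowed in [12], namely $d=n$. A sample of size $n$ is then $X_{1-n}^n$, and $w$ is *observed* if $N_n(w)\ge1$. A *candidate tree* is specified by a suffix-closed set $T^\circ$ of observed words of length less than $n$. Its leaves are the observed words outside $T^\circ$ whose proper suffixes all lie in $T^\circ$. As in [12], only observed leaves are counted.

### 2.1. The algorithm Context

The discrepancy at $v$ is
$$\Delta_I(v)=\sum_{b\in A}Z_I\big(bv,\hat p_I(\cdot|v)\big)=\min_q\sum_{b\in A}Z_I(bv,q).\tag{2.2}$$
Given a threshold $\delta_n>0$, the estimator $\hat T_C(n)$ is the candidate tree whose internal nodes are the words $v$ with $|v|<n$ and $\Delta_n(v)\ge\delta_n$, together with their suffixes.

### 2.2. The penalized maximum likelihood criterion

For a sample of size $m$ and a penalty $f\ge0$, the estimator $\hat T_{PML}(m,f)$ is the smallest candidate tree maximizing
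$$\sum_{w\in T}\sum_aN_m(w,a)\log\hat p_m(a|w)-f|T|.$$
We abbreviate $\hat T_{PML}(m)=\hat T_{PML}(m,\delta_m)$. BIC corresponds to $f=\frac{|A|-1}2\log m$.

Replacing a leaf $s$ by a subtree with leaves $u$ increases the log-likelihood by
$$\sum_uZ_m\big(u,\hat p_m(\cdot|s)\big).\tag{2.3}$$
If $v$ is not internal, making $v$ and its suffixes internal gains at least $\Delta_m(v)$ and adds at most $|A|(|v|+1)$ leaves. Hence, for $|v|<m$,
$$\Delta_m(v)>|A|(|v|+1)f\quad\Longrightarrow\quad v\in\hat T_{PML}(m,f)^\circ.\tag{2.4}$$

### 2.3. Results

Unless stated otherwise,
$$\delta_n=c\log n\quad\text{with a fixed } c\ge10|A|^2,$$
and $\epsilon\in(0,1/2)$ is fixed. "Large $n$" means $n\ge n_0$, where $n_0$ depends on the fixed parameters and never on the process.

The starting point is
$$\mathbb P\big(\hat T_{PML}(n)\preceq\hat T_C(n)\preceq T_0\big)\ge1-n^{-2}.\tag{2.5}$$
The first inclusion is the deterministic comparison of [12]. The second is a variant of their over-estimation bound, proved in Lemma A.2. Inequality (2.5) holds whenever $\delta_n\ge10|A|^2\log n$.

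We begin with recovery of the whole tree.

**Theorem 2.6.**

(i) *There is $C=C(|A|)$ with the following property. If $n$ is large and a stationary process satisfies $\mathbb P(\hat T_C(n)=T_0)\ge1-\epsilon$, then $h(T_0)\le n$ and*
$$\mathbb P\big(\hat T_{PML}(m)=T_0\big)\ge1-2\epsilon-1/n\qquad\text{for all } m\ge Cn\,(h(T_0)+1).$$
*In particular, this holds for all $m\ge2Cn^2$.*

(ii) *Let $A=\{0,1\}$. There is $\kappa=\kappa(c,\epsilon)>0$ such that, for every large $n$, some stationary ergodic Markov chain of finite order satisfies $\mathbb P(\hat T_C(n)=T_0)\ge1-\epsilon$ and*
$$\mathbb P\big(\hat T_{PML}(m,f)=T_0\text{ for some }f\ge0\big)\le\epsilon\qquad\text{for all } n\le m\le\kappa n^2.$$

The penalty is quantified inside the probability, so part (ii) covers every rule that chooses $f$ from the data.

The next statement is a converse of the comparison of [12] that involves no probability.

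**Proposition 2.7.** *Let $n$ be large and $m\ge|A|^{3n}$. For any sequence $X_{1-m}^m$, run Context with threshold $\delta_n$ on each window $X_{\tau+1-n}^{\tau+n}$, $0\le\tau\le m-n$. All but a fraction at most $1/n$ of the resulting trees are contained in $\hat T_{PML}(m)$.*

The exponential length cannot be avoided, even if one only wants the first level of the tree.

**Theorem 2.8.** *Fix $K\ge1$.*

(i) *If $n$ is large and a stationary process satisfies $\mathbb P(\hat T_C(n)|_K=T_0|_K)\ge1-\epsilon$, then*
$$\mathbb P\big(\hat T_{PML}(m)|_K=T_0|_K\big)\ge1-2\epsilon-1/n\qquad\text{for all } m\ge|A|^{3n}.$$

(ii) *Let $A=\{0,1\}$. There is $\kappa=\kappa(c)>0$ such that, for every large $n$, some stationary Markov chain of finite order with positive transition probabilities has $T_0|_K=A^K$ and satisfies, for all $n\le m\le e^{\kappa n}$,*
$$\mathbb P\big(\hat T_C(m)|_K=T_0|_K\big)\ge1-\epsilon,$$
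$$\mathbb P\big(\hat T_{PML}(m,f)=\{\varnothing\}\text{ for all }f\ge(\log m)^{3/4}\big)\ge1-\epsilon.$$

We now impose loss of memory. Call a semi-infinite past *admissible* if all its finite suffixes have positive probability.

**Assumption 1** (with constants $\alpha,B>0$). *The limit $g(a|x)=\lim_kp(a|x_{-k}^{-1})$ exists for every admissible past $x$, and*
$$\sum_a\inf_xg(a|x)\ge\alpha,\qquad\sum_{k\ge0}\beta_k\le B.$$
*Here $\beta_k$ is the supremum of the total variation distance between $g(\cdot|x)$ and $g(\cdot|y)$ over admissible pasts with the same last $k$ symbols.*

Up to the normalization of $\beta_k$, this is the assumption of [12] with its constants displayed. Since $\beta_k$ is nonincreasing, $\beta_k\le B/(k+1)$.

**Theorem 2.9.** *Fix $\alpha$ and $B$, and let $n$ be large.*

(i) *There is $C=C(|A|,B)$ such that, if Assumption 1 holds and $\mathbb P(\hat T_C(n)=T_0)\ge1-\epsilon$, then $\mathbb P(\hat T_{PML}(m)=T_0)\ge1-2\epsilon-1/n$ for all $m\ge Cn^{3/2}$.*

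(ii) *Take instead the tuning $\delta_n=(\log n)^4$ for both estimators. Under Assumption 1, with probability at least $1-1/n$,*
$$\hat T_{PML}(n)\preceq\hat T_C(n)\preceq\hat T_{PML}(m)\qquad\text{for all } m\ge n^{3/2}.$$

(iii) *Let $A=\{0,1,2\}$ and use either tuning. There is $\kappa=\kappa(\epsilon)>0$ such that, for every large $n$, some stationary Markov chain of finite order satisfies Assumption 1 with $\alpha=1/2$ and $B=2$, has $\mathbb P(\hat T_C(n)=T_0)\ge1-\epsilon$, and has*
$$\mathbb P\big(T_0\preceq\hat T_{PML}(m)\big)\le\epsilon\qquad\text{for all } n\le m\le\kappa\,(n\log n/\delta_n)^{3/2}.$$

Thus (i) is sharp up to a constant, and (ii) is sharp up to a power of $\log n$.

## 3. Proofs

### 3.1. Proof of Theorem 2.6

**Part (i).** The tree $T_0$ is a candidate for some sample of size $n$, so $h(T_0)\le n$ and $|T_0|\le n$. If $T_0=\{\varnothing\}$, the claim follows from (2.5). Otherwise, let $\mathcal M$ be the set of maximal internal nodes of $T_0$. It has at most $n$ elements. For $v\in\mathcal M$, every child $bv$ of positive probability is a context, and $\hat T_C(n)=T_0$ implies $\Delta_n(v)\ge\delta_n$.

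Cut $\{1,\dots,m\}$ into $r=\lfloor m/n\rfloor\ge3$ blocks $I_1,\dots,I_r$ of length $n$ and a remainder $I_{r+1}$. By stationarity and Markov's inequality, with probability at least $1-2\epsilon$ Context returns $T_0$ on at least $r/2$ of the full blocks.

Fix $v\in\mathcal M$. Apply (2.2) on each block with $q=\hat p_m(\cdot|v)$, and then apply (2.1) and its minimality statement to each $bv$. This gives
$$\sum_i\Delta_{I_i}(v)\le\Delta_m(v)+R(v),\qquad R(v)=\sum_{i,b}Z_{I_i}\big(bv,p(\cdot|bv)\big).$$
By Lemma A.1,
$$\mathbb E\,e^{R(v)}\le(n+1)^{|A|^2(r+1)}\le n^{2|A|^2r}.$$
Since $c\ge10|A|^2$, it follows that $\mathbb P(R(v)>r\delta_n/4)\le n^{-2r}$.

So with probability at least $1-2\epsilon-n^{-2}$, all leaves of $T_0$ are observed and
$$\Delta_m(v)\ge\frac{r\delta_n}4\ge\frac{cm\log n}{8n}\qquad\text{for all }v\in\mathcal M.$$
For $m\ge Cn(h(T_0)+1)$ with $C$ large, the right side exceeds $|A|\,h(T_0)\,c\log m$, because $m/\log m$ is increasing and $h(T_0)\le n$. Then (2.4) gives $T_0\preceq\hat T_{PML}(m)$. Inequality (2.5) supplies the opposite inclusion.

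**Part (ii).** Let $L=\lfloor n/C_0\rfloor$, where $C_0$ is a large constant. Consider the stationary renewal chain with
$$p(1|10^j)=\frac1L\quad(0\le j<L),\qquad p(1|10^L)=\frac12,\qquad p(1|0^{L+1})=\frac1L.$$
Its context tree consists of these $L+2$ words.

A *gap* is the number of zeros between two consecutive ones. Let $G_0$ be the gap closed by the first one after time $0$, and index the other gaps in order. Then $G_1,G_2,\dots$ are i.i.d. and independent of $(G_{-1},G_0)$. They satisfy
$$\mathbb P(G_1=L)\ge\tfrac18,\qquad\mathbb P(G_1<L)\ge\tfrac12,\qquad\mathbb P(G_1\ge3L)\ge\tfrac1{128},$$
and $\mathbb P(G_1=j)\in[1/(4L),1/L]$ for $j<L$. From any past, the waiting time for a one is dominated by a geometric variable of mean $L$. Also $p(1)\le8/L$.

*Context succeeds.* Choose $C_0$ large and then a constant $C_1$ large. With probability at least $1-\epsilon/2$, the word $X_1^n$ contains at least $2c$ complete gaps equal to $L$ and a complete gap of at least $3L$, while $X_{-L}^n$ contains at most $C_1$ ones.

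On this event all leaves of $T_0$ are observed, and
$$N_n(10^L,1)\ge2c,\qquad N_n(10^L)\le C_1,\qquad\hat p_n(1|0^L)\le C_1/(2L).$$
Keeping only the child $10^L$ in (2.2), we get for large $n$
$$\Delta_n(0^L)\ge2c\log(2L/C_1)-C_1\log2\ge c\log n.$$
Together with (2.5), this gives $\mathbb P(\hat T_C(n)=T_0)\ge1-\epsilon$.

*Every penalty fails.* We show that a penalty small enough to keep the long branch also admits a spurious one. Put $k=\lfloor m/(2L)\rfloor$. For $n\le m\le\kappa n^2$ we have $C_0/2-1\le k\le\eta L$, where $\eta=2\kappa C_0^2$.

Let $R$ be a large constant, and take $C_0$ large enough that $k\ge2R$. Call a gap *short* if it is less than $RL/k$. For $G_1$ this has probability between $R/(4k)$ and $2R/k$. Call an odd index $l$ with $1\le l<k$ *good* if $G_l$ is short and $G_{l+1}<L$. Consider four events.

- (a) The gaps $G_1,\dots,G_k$ are closed by time $m$, at least $k/16$ of them equal $L$, and $G_{64k}$ is not closed by time $m$. By Chebyshev's inequality this fails with probability $O(1/k)$. For the last condition it suffices that $4k$ of the first $64k$ gaps equal $L$.
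- (b) At most $R^2$ terms of the list $G_{-1},\dots,G_{64k}$ are short. By Markov's inequality this fails with probability $O(1/R)$.
- (c) There is a good index. By independence this fails with probability at most $e^{-R/24}$.
- (d) For every good $l$, each of the values $G_l$ and $G_{l+1}$ occurs only once in the list.

For (d), fix $l$. The probability that $l$ is good and that a given positive index outside $\{l,l+1\}$ repeats one of its two values is at most $(2R/k)(2/L)$. A repetition by $G_{-1}$, by $G_0$ or within the pair contributes $O(1/L)$. So (d) fails with probability $O(Rk/L)=O(R\eta)$.

Choosing $R$, then $C_0$, then $\kappa$, we make all four events hold with probability at least $1-\epsilon$. Suppose that they hold and that $T_0$ maximizes the criterion for some $f$.

By (a), $X_1^m$ contains at most $64k$ ones. Evaluating the i.i.d. likelihood at parameter $1/L$ shows that the trivial tree has log-likelihood at least $-64k\log L-2m/L\ge-70k\log L$. The log-likelihood of $T_0$ is at most $0$, so
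$$f\le70k\log L/L.\tag{3.1}$$

Now take a good $l$ and put $i=G_l$, $j=G_{l+1}$. Refine the leaf $10^j$ by making the words $0^s10^j$, $0\le s\le i$, internal. The node $0^s10^j$ increases the number of leaves only if $10^s10^j$ is observed. By (b), at most $R^2$ leaves are added.

One of the new leaves is $10^i10^j$. By (d) it is observed exactly once, followed by a one, and $N_m(10^j,1)=1$. By (a), $N_m(10^j)\ge k/16$. The gain (2.3) is therefore at least $\log(k/16)$, and so
$$f\ge R^{-2}\log(k/16).\tag{3.2}$$

The function $k/\log(k/16)$ is increasing in our range, so it is at most $2\eta L/\log L$ for large $L$. If $\kappa$ is small enough that $140R^2\eta<1$, then (3.1) and (3.2) are incompatible. ∎

### 3.2. Proof of Proposition 2.7

Fix the sequence and write $\hat T=\hat T_{PML}(m)$. Call a word $y$ *covered* if it has a suffix $s$ that is a leaf of $\hat T$ with $|s|<n$. In that case put $q_y=\hat p_m(\cdot|s)$.

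Let $\mu$ be the empirical law of the $m-n+1$ windows, a law on $A^{2n}$. Define a second law $\nu$ on $A^{2n}$ as follows. The first $n$ symbols have the same law as under $\mu$. Given a history $y$, each later symbol has law $q_y$ if $y$ is covered. Otherwise it has its conditional law under $\mu$, chosen arbitrarily where undefined.

With $J_j=\{j,\dots,m-n+j\}$, the chain rule gives
$$(m-n+1)\,D(\mu;\nu)=\sum_{j=1}^n\ \sum_{\substack{y\in A^{n+j-1}\\ y\text{ covered}}}Z_{J_j}(y,q_y).$$

Fix $j$ and put $J=J_j$ and $J'=\{1,\dots,m\}\setminus J$, so that $|J'|=n-1$. For $I\in\{J,J'\}$ we have $\hat p_I(a|y)\le\hat p_m(a|y)N_m(y)/N_I(y)$. Therefore
$$Z_J\big(y,\hat p_m(\cdot|y)\big)\le N_{J'}(y),\qquad Z_{J'}\big(y,\hat p_m(\cdot|y)\big)\le N_{J'}(y)\log m.$$
By (2.1), $Z_J(y,q_y)\le Z_m(y,q_y)+N_{J'}(y)\log(em)$.

By (2.3), the sum of $Z_m(y,q_y)$ over covered $y\in A^{n+j-1}$ is the gain from extending all leaves of length less than $n$ to depth $n+j-1$. Since $\hat T$ is optimal, this gain is at most $|A|^{2n}c\log m$. Hence, for large $n$ and $m\ge|A|^{3n}$,
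$$D(\mu;\nu)\le\frac{n\big(|A|^{2n}c\log m+n\log(em)\big)}{m-n+1}\le n^{-2}.$$

Let $E$ be the set of windows in which some covered word of length less than $n$ has discrepancy at least $\delta_n$. Lemma A.2 gives $\nu(E)\le n^{-2}$. By Pinsker's inequality,
$$\mu(E)\le n^{-2}+\frac1{n\sqrt2}\le\frac1n.$$

A word of length less than $n$ that is observed in a window of the sequence is either covered or internal in $\hat T$. So the Context tree of every such window outside $E$ is contained in $\hat T$. ∎

### 3.3. Proof of Theorem 2.8

**Part (i).** Suppose that $\hat T_{PML}(m)$ does not contain $T_0|_K$. By Proposition 2.7, Context then fails to recover $T_0|_K$ on at least half of the windows. By stationarity and Markov's inequality, this has probability at most $2\epsilon$. Inequality (2.5) completes the proof.

**Part (ii).** The example repeats long random blocks a fixed number of times. Repetition amplifies the largest chance discrepancy, which is of order $\log m$, beyond the threshold. The gain per leaf of every tree stays of smaller order.

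Let $k=\lceil2560c\rceil$ and $L=2\lfloor n/(8k)\rfloor$. Let $W_i$, $i\in\mathbb Z$, be independent uniform words of length $L$. We call their letters *coins*. Form the sequence
$$\cdots\underbrace{W_0\cdots W_0}_{k}\ \underbrace{W_1\cdots W_1}_{k}\cdots$$
and shift it by an independent uniform phase in $\{0,\dots,kL-1\}$. The result is stationary.

In Steps 1 and 2 we study this process conditionally on the phase. All limits are taken as $n\to\infty$, uniformly in the phase and in $n\le m\le2^{L/8}$. This range contains $[n,e^{\kappa n}]$ for some $\kappa(c)>0$.

*Step 1: Context makes every $w\in A^K$ internal.* Fix $w$. Let $M$ be the number of coins in those $W_i$ whose $k$ copies all lie in $\{1,\dots,m\}$. Then $L\le m/(2k)\le M\le m/k$. Choose the integer $\ell$ such that
$$\lambda:=M2^{-\ell}\in\Big(\frac{\log m}{640},\frac{\log m}{320}\Big].$$
Then $2^\ell=m^{1-o(1)}$ and $\ell\le L/8$.

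There is a set $\mathcal W$ of $\lceil m^{1/10}\rceil$ words of length $\ell-2$, all ending with $w$, with the following property.

> (∗) Let $v,v'\in\mathcal W$ and $a,b,a',b'\in A$. If $bva$ and $b'v'a'$ have a common factor of length $\lceil\ell/2\rceil$, starting at positions $i$ and $i'$, then $v=v'$ and $i=i'$.

Indeed, choose the free letters uniformly at random. Agreement of two different placements imposes at least $\ell/2-2(K+2)$ independent equalities between free letters. So (∗) fails with probability $O(|\mathcal W|^2\ell^22^{-\ell/2})=o(1)$.

A *frame* is the $\ell$-tuple of coins placed at times $t-\ell+1,\dots,t$, for some $1\le t\le m$. Its coins are distinct. Its *centre* is the coin of index $\lceil\ell/2\rceil$. We need three facts.

- A frame crosses at most one block boundary, and beyond that boundary lies either the same $W_i$ or its neighbour. So a given coin has a given index in at most two frames.
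- The common coins of two frames form a factor of each. Indeed, their positions modulo $L$ are arcs that meet in an arc. The boundary cuts this arc into at most two pieces, and each piece is shared entirely or not at all.
- Two frames with the same centre share the piece containing it, which has at least $\lceil\ell/2\rceil$ coins.

Let $\Gamma$ be the set of centres, so $|\Gamma|\le M+3L\le4M$. Let $\Gamma'$ consist of those of the $M$ coins that are centres of frames crossing no boundary, so $|\Gamma'|\ge M/2$. A coin of $\Gamma'$ is the centre of exactly one frame, and that frame is read $k$ times in the sample.

For $v\in\mathcal W$ define the events

- $U_{\gamma,v}$, for $\gamma\in\Gamma$: some frame with centre $\gamma$ spells $0v1$ or $1v0$;
- $V^b_{\gamma,v}$, for $\gamma\in\Gamma'$ and $b\in A$: the frame with centre $\gamma$ spells $bvb$.

There are $O(M|\mathcal W|)$ events, each of probability at most $4\cdot2^{-\ell}$. Each shares coins with $O(\ell^2|\mathcal W|)$ others. Distinct events with the same centre are disjoint, by (∗) and the third fact.

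Consider next two frames with different centres that both spell words $bva$ with $v\in\mathcal W$. They share at most $\ell/2$ coins. Otherwise (∗) would align their common factor, which would then contain both centres at the same index. So any two distinct events have joint probability at most $16\cdot2^{-3\ell/2}$.

We use the following form of [1, Theorem 2]. Suppose that each event $E_i$ of a finite family is independent of the collection of events outside a neighbourhood $\mathcal N_i\ni i$. Then the indicators are within total variation distance
$$4\sum_i\sum_{j\in\mathcal N_i}\mathbb P(E_i)\mathbb P(E_j)+4\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}\mathbb P(E_i\cap E_j)$$
of independent Poisson variables with the same means. Here this bound is $O(M\ell^2|\mathcal W|^22^{-3\ell/2})=m^{-3/10+o(1)}$.

In the Poisson model, fix $v$. The total $U$-count has mean at most $16\lambda$, and the total $V^0$- and $V^1$-counts have means at least $\lambda/2$. So with probability at least $e^{-16\lambda}/2\ge m^{-1/20}/2$, the first count vanishes and the other two are at least $\lambda/4$. These trials are independent over the $\lceil m^{1/10}\rceil$ words $v$.

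Hence, with probability $1-o(1)$, some $v\in\mathcal W$ satisfies in the actual sample
$$N_m(0v,1)=N_m(1v,0)=0,\qquad N_m(0v,0),\ N_m(1v,1)\ge k\lambda/4.$$
For this word, $\Delta_m(v)\ge(2\log2)\,k\lambda/4\ge c\log m$, so $w$ is internal. A union bound over $w$ gives $\hat T_C(m)|_K=A^K$ with probability $1-o(1)$.

*Step 2: PML returns the trivial tree.* Split $\{1,\dots,m\}$ into $2k$ classes, according to the number of the copy and the half of the block in which a time falls.

For a time $t$ in a first copy or in a second half, the coins at times $t-L/2,\dots,t$ are consecutive in the i.i.d. sequence $\cdots W_0W_1\cdots$. For the other times, they are consecutive in the i.i.d. sequence obtained by exchanging the two halves of each $W_i$. Distinct times of one class carry distinct coins. So for words of length at most $L/2$, the counts of each class are the counts $N_I$ of a fair coin sequence over a deterministic set $I$ with $|I|\le m$.

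Put
$$\xi=(\log m)^{2/3},\qquad\ell_0=\lfloor\log_2m-\xi\rfloor,\qquad\ell_1=\lceil\log_2m+\xi\rceil\le L/2.$$
Let $\mathsf u$ be the uniform law on $A$. Each of the following holds with probability $1-o(1)$.

(a) *Every word of length $\ell_0$ is observed.* Some class has $|I|\ge m/(2k)$ and so contains at least $m/(2k\ell_0)$ disjoint placements. The failure probability is at most $m\exp(-2^\xi/(2k\ell_0))=o(1)$.

(b) *In each class, every word of length $\ell_1$ occurs $O(\xi)$ times.* At most $2^{\xi/2+1}$ such words have a period of at most $\xi/2$. Each occurs with probability at most $m2^{-\ell_1}\le2^{-\xi}$, so with probability $1-o(1)$ none occurs. With $s=\lceil3\log_2m/\xi\rceil$, the probability that some word has $s$ disjoint occurrences is at most $2^{\ell_1}2^{-\xi s}=o(1)$. Outside these events, the occurrences of any word are more than $\xi/2$ apart. A greedy choice of disjoint occurrences then bounds their number by $s(2\ell_1/\xi+1)=O(\xi)$.

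(c) *In each class, simultaneously for all candidate trees $T$,*
$$\sum_{u\in T,\ |u|\le\ell_1}Z_I(u,\mathsf u)=O(\xi|T|).$$
Let $|T|=j$. On event (a), $T|_{\ell_0}$ is one of at most $4^j$ complete binary trees with at most $j$ leaves. Given this tree, the leaves in the sum are at most $j$ words from a set of at most $j2^{\ell_1-\ell_0+1}$. So the set of these leaves belongs to a deterministic family of size at most
$$\big(4e\,2^{\ell_1-\ell_0+1}\big)^j=e^{O(\xi j)}.$$
By Lemma A.3, for a large absolute constant $C$, the probability that the sum exceeds $C\xi j$ for some tree of this family is at most $e^{-\xi j}$. Summing over $j\ge1$ gives $o(1)$.

For a leaf longer than $\ell_1$, (b) gives $Z_I(u,\mathsf u)\le N_I(u)\log2=O(\xi)$. By subadditivity over the $2k$ classes, the gain of any candidate $T$ over the trivial tree is at most
$$\sum_{u\in T}Z_m(u,\mathsf u)=O(k\xi|T|).$$
By (a), a nontrivial candidate has $|T|\ge2$. Since $k\xi=o((\log m)^{3/4})$, its gain is less than $f(|T|-1)$ for every $f\ge(\log m)^{3/4}$.

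*Step 3: passage to a Markov chain.* Let $H=2\lceil2^{L/8}\rceil$. Mix the law of $H$ consecutive symbols with the uniform law on $A^H$, giving the latter weight $1/n$. The mixture is positive, and its first and last $H-1$ coordinates have the same law. It is therefore the $H$-dimensional marginal of a stationary Markov chain of order $H-1$ with positive transition probabilities.

For this chain, the probabilities in Steps 1 and 2 change by at most $1/n$. Finally, Step 1 and (2.5) show that $A^K\preceq\hat T_C(n)\preceq T_0$ with positive probability. Hence $T_0|_K=A^K$. ∎

### 3.4. Proof of Theorem 2.9

**Part (i).** By Theorem 2.6(i), it suffices to show that $h(T_0)=O(\sqrt n)$. Let $v$ be a maximal internal node of $T_0$, and let $b^*$ be the letter given by Lemma B.1. Put $q=p(\cdot|b^*v)$, or $q=p(\cdot|v)$ if $p(b^*v)=0$.

Modify the process at times $1,\dots,n$ by drawing from $q$ whenever the past ends with $v$. Any transitions left undefined are chosen arbitrarily. Since $b^*v$ is a context or has probability zero, the transition law changes only after the words $bv$ with $b\ne b^*$.

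By Lemma B.1 there are at most $3|A|n/(|v|+1)$ such times. At each of them the change in total variation is at most $\beta_{|v|}\le B/(|v|+1)$. Coupling the two processes and applying Lemma A.2 to the modified one gives
$$\frac12\le\mathbb P\big(\Delta_n(v)\ge\delta_n\big)\le n^{-2}+\frac{3|A|Bn}{(|v|+1)^2}.$$
Hence $h(T_0)\le\sqrt{12|A|Bn}$.

**Part (ii).** We use the quantities $\sigma_I(v)$ and $\sigma(v)$ of Appendix B. Constants depend only on $|A|$, $\alpha$ and $B$.

For each $1\le t\le n$ and $0\le j<n$, apply Proposition B.6, conditionally on the past before $t$, to the word $X_{t-j}^{t-1}$ and the times $t,\dots,n$. Every observed word of length less than $n$ arises in this way at its first occurrence. So with probability at least $1-n^{-2}$,
$$\sigma_n(v)\le\sqrt n\,\sigma(v)+C\log n\qquad\text{for all }|v|<n.$$

By Lemma B.2, $\Delta_n(v)\ge(\log n)^4$ implies $\sigma_n(v)\ge(\log n)^{3/2}/C$. On the event above, every such $v$ therefore belongs to the deterministic set
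$$\mathcal U=\{v:\ |v|<n,\ \sqrt n\,\sigma(v)\ge c_1(\log n)^{3/2}\},$$
for a constant $c_1>0$. The words of $\mathcal U$ satisfy $p(v)\ge\sigma(v)^2\ge1/n$, so $|\mathcal U|\le n^2$.

For $m\ge n^{3/2}$ and $v\in\mathcal U$, we have $\sqrt m\,\sigma(v)\ge m^{1/6}$. Proposition B.6 gives $\sigma_m(v)\ge\sqrt m\,\sigma(v)/2$ for all these $m$ and $v$, except with probability at most $n^2\sum_{m\ge n^{3/2}}m^{-4}\le n^{-2}$. Both parts of Lemma B.2 then yield
$$\frac{\Delta_m(v)}{|v|+1}\ge\frac{m\,\sigma(v)^3}{C}\ge\frac{m(\log n)^{9/2}}{C'n^{3/2}}>|A|(\log m)^4.$$
The last inequality holds at $m=n^{3/2}$ for large $n$, and then for larger $m$ by monotonicity of $m/(\log m)^4$.

By (2.4), every $v\in\mathcal U$ is internal in $\hat T_{PML}(m)$. This proves the second inclusion. The first is that of [12].

**Part (iii).** Let $L=\lfloor(n\log n/(C_0\delta_n))^{1/2}\rfloor$, where $C_0$ is a large constant. Define
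$$g(1|x)=\frac1L,\qquad g(2|x)=\frac1L\,\mathbf 1\{x\text{ ends with }10^L\},$$
and give the remaining mass to $0$. Then $\beta_k\le1/L$ for $k\le L$ and $\beta_k=0$ afterwards. Assumption 1 holds with $\alpha=1/2$ and $B=2$, and
$$T_0=\{10^j,\,20^j:0\le j\le L\}\cup\{0^{L+1}\},\qquad|T_0|=2L+3.$$

*Context succeeds.* Cut the sample into blocks of length $4L$. For large $L$, whatever the past, a block consists of zeros with probability at least $e^{-9}$. It begins with $0^i10^L20^{L+1}$ for some $i<L$ with probability at least $e^{-9}/L$.

Compare the numbers of these two kinds of blocks with binomial variables. For $C_0$ large, with probability at least $1-\epsilon/2$, all leaves of $T_0$ are observed and
$$N_n(0^L)\ge e^{-10}n,\qquad N_n(0^L,2)\ge3\delta_n/\log n.$$
Also $N_n(10^L)\le2n/L$ always holds.

In (2.2), the terms with a given next symbol have a nonnegative sum. Keeping only the symbol $2$ and using $\log L\sim\frac12\log n$, we get
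$$\Delta_n(0^L)\ge N_n(0^L,2)\log\frac{N_n(0^L)}{N_n(10^L)}\ge\delta_n.$$
With (2.5), this gives $\mathbb P(\hat T_C(n)=T_0)\ge1-\epsilon$.

*PML fails.* Let $q(1)=1/L$, $q(2)=1/L^2$ and $q(0)=1-1/L-1/L^2$. The gain of $T_0$ over the trivial tree is at most
$$\sum_{u\in T_0}Z_m\big(u,p(\cdot|u)\big)+\sum_{t=1}^m\log\frac{g(X_t|X_{-\infty}^{t-1})}{q(X_t)}.$$
By Lemma A.1, the first sum is at most $4|T_0|\log(m+1)\le L\delta_m$ with probability at least $1-1/m$. The second is at most $N_m(\varnothing,2)\log L+2m/L^2$. Since $p(2)\le L^{-2}$, this last quantity has mean at most $3m\log L/L^2$.

Selecting $T_0$ requires a gain of at least $(2L+2)\delta_m$, and $\delta_m\ge\log L$. By Markov's inequality and (2.5),
$$\mathbb P\big(T_0\preceq\hat T_{PML}(m)\big)\le\frac{3m}{L^3}+\frac1m+\frac1{m^2}.$$
For $\kappa$ small, this is at most $\epsilon$ throughout the stated range. ∎

## 4. Discussion

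The comparison of [12] gives both estimators the same guarantees, but it cannot be improved to an equivalence at comparable sample sizes. With tuning $c\log n$, $c\ge10|A|^2$, and with Context succeeding at size $n$, the worst-case sample size of PML is as follows.

| Target | Processes | Sample size of PML |
|---|---|---|
| whole tree | Assumption 1, fixed constants (lower bound on three letters) | $\Theta(n^{3/2})$ |
| whole tree | stationary | $\Theta(n^2)$ |
| truncated tree | stationary | $e^{\Theta(n)}$ |

The polynomial losses arise because PML pays for every side branch on the way to an informative node. That node can have depth of order $n$ in general, and of order $\sqrt n$ under summable continuity.

The exponential loss has another cause. The node that reveals dependence to Context changes from one stretch of the data to the next, so the evidence does not accumulate at any fixed node. The chain of Theorem 2.8(ii) satisfies the assumption of [12], but with constants that depend on $n$.

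Two questions remain. We have not identified the constant in the exponent of Theorem 2.8. Nor have we determined the sample size for truncated trees under Assumption 1 with tuning $c\log n$, since Theorem 2.9(ii) uses the tuning $(\log n)^4$.

## Appendix A: Martingale deviation inequalities

The arguments here are standard. We include them in the forms used above. Lemma A.2 is a version of the over-estimation bound of [12] that does not assume stationarity.

**Lemma A.1.** *Let $I_1,\dots,I_J$ be disjoint predictable subsets of a finite time interval, each with at most $\ell$ elements. Suppose that on $\{t\in I_j\}$ the conditional law of $X_t$ given the past is a fixed law $q_j$. Then*
$$\mathbb E\exp\sum_jZ_{I_j}(\varnothing,q_j)\le(\ell+1)^{|A|J}.$$

*Proof.* For fixed laws $r_1,\dots,r_J$, the product $\prod_j\prod_{t\in I_j}r_j(X_t)/q_j(X_t)$ is the final value of a nonnegative supermartingale started at $1$. The exponential in the statement equals this product when each $r_j$ is the empirical law on $I_j$. Sum over the at most $(\ell+1)^{|A|}$ possible values of each empirical law. ∎

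**Lemma A.2.** *Let $X_{1-n}^n$ be any random sequence, $n\ge2$, and let $\mathcal U$ be a set of words of length less than $n$. Suppose that for each $v\in\mathcal U$ and $1\le t\le n$, the conditional law of $X_t$ is a fixed law $q_v$ whenever the past ends with $v$. If $\delta\ge10|A|^2\log n$, then*
$$\mathbb P\big(\Delta_n(v)\ge\delta\text{ for some }v\in\mathcal U\big)\le n^{-2}.$$

*Proof.* By (2.2), the event implies $Z_n(bv,q_v)\ge\delta/|A|$ for some $b$ and some $v\in\mathcal U$. If $t$ is the first time at which $bv$ is observed, then $bv=X_{t-j}^{t-1}$ for some $1\le j\le n$, and all its counts come from $\{t,\dots,n\}$. For each of the $n^2$ pairs $(t,j)$, apply Lemma A.1 conditionally on the past before $t$. The probability is at most $n^2(n+1)^{|A|}n^{-10|A|}\le n^{-2}$. ∎

**Lemma A.3.** *Consider a fair coin sequence, a deterministic set $I$ of at most $m$ times, and a fixed tree $S$ with at most $j$ leaves. With $\mathsf u$ the uniform law,*
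$$\mathbb P\Big(\sum_{u\in S}Z_I(u,\mathsf u)\ge y\Big)\le(2\log_2m+5)^je^{-3y/8}.$$

*Proof.* Put $N_u=N_I(u)$ and $Y_u=N_I(u,1)-N_I(u,0)$. Bounding $D$ by the chi-square divergence gives $Z_I(u,\mathsf u)\le Y_u^2/N_u$ when $N_u>0$.

Let $\Lambda=\{0\}\cup\{\pm2^{-i}:0\le i\le\lceil\log_2m\rceil\}$. Some $\lambda_u\in\Lambda$ lies between $Y_u/(2N_u)$ and $Y_u/N_u$; take $\lambda_u=0$ if $N_u=0$. For this choice,
$$\lambda_uY_u-\lambda_u^2N_u/2\ge\tfrac38Z_I(u,\mathsf u).$$

At each time, at most one $u\in S$ is a suffix of the past. Since $\cosh\lambda\le e^{\lambda^2/2}$, every fixed $(\lambda_u)\in\Lambda^S$ satisfies
$$\mathbb E\exp\sum_u\big(\lambda_uY_u-\lambda_u^2N_u/2\big)\le1.$$
Markov's inequality and a union bound over $\Lambda^S$ finish the proof. ∎

## Appendix B: Exponential inequalities for long words

Throughout this appendix Assumption 1 holds, and $C$ denotes constants depending only on $|A|$, $\alpha$ and $B$. We write $\mathbb P_x$ for the law of the future given an admissible past $x$. Under $\mathbb P_x$ the past remains admissible.

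We need bounds that do not deteriorate when a word is long, rare or periodic. The first lemma locates the periodic part of the table of counts.

**Lemma B.1.** *For every word $v$ there are letters $b^*,a^*$ such that any two occurrences of $bv$, for $b\ne b^*$, are more than $|v|/2$ apart, and likewise for $va$ with $a\ne a^*$. If $v$ has no period of at most $|v|/2$, this holds for all $a$ and $b$.*

*Proof.* Two occurrences of $bv$ or of $va$ at distance $s\le|v|/2$ make $s$ a period of that word, and hence of $v$. The theorem of Fine and Wilf [8] says that a word of length at least $s+\pi$ with periods $s$ and $\pi$ has period $\gcd(s,\pi)$. So $s$ is a multiple of the least period $\pi$ of $v$. This forces $b=v_\pi=:b^*$ in the first case and $a=v_{|v|+1-\pi}=:a^*$ in the second. ∎

Let $\mathcal R$ be the cone of nonnegative $A\times A$ matrices of rank at most one. Define $\sigma_I(v)$ and $\sigma(v)$ as the Euclidean distances to $\mathcal R$ of the matrices
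$$\big(\sqrt{N_I(bv,a)}\big)_{b,a}\qquad\text{and}\qquad\big(\sqrt{p(bva)}\big)_{b,a}.$$

**Lemma B.2.** *For every word $v$ and $n\ge2$,*
$$\sigma_n(v)^2\le\Delta_n(v)\le C\sigma_n(v)^2\log n,\qquad\sigma(v)\le\frac C{|v|+1}.$$

*Proof.* Write $d_H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. For the first claim, we may assume that $v$ is observed. Let $P$ be the normalized table of counts, with marginals $P_1$ and $P_2$. Then $\Delta_n(v)=N_n(v)D(P;P_1\otimes P_2)$, and the lower bound follows from $D\ge d_H^2$.

For the upper bound, note that $P\le n\,P_1\otimes P_2$ and that $t\log t-t+1\le C(\sqrt t-1)^2\log n$ on $[0,n]$. Hence
$$D(P;P_1\otimes P_2)\le C\,d_H(P,P_1\otimes P_2)^2\log n.$$
Let $s$ be the distance from $\sqrt P$ to $\mathcal R$. Normalizing a nearest point gives a product law $Q_1\otimes Q_2$ with $d_H(P,Q_1\otimes Q_2)\le2s$. Taking marginals contracts $d_H$, so $d_H(P_i,Q_i)\le2s$. Thus $d_H(P,P_1\otimes P_2)\le6s$, which proves the upper bound.

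For the last claim, we may assume $p(v)>0$. Take $q=p(\cdot|b^*v)$, or $q=p(\cdot|v)$ if $p(b^*v)=0$. Lemma B.1 gives $p(bv)\le2/(|v|+1)$ for $b\ne b^*$. Therefore
$$\sigma(v)^2\le\sum_{b\ne b^*}p(bv)\,d_H\big(p(\cdot|bv),q\big)^2\le\frac{4|A|\beta_{|v|}}{|v|+1}\le\frac{4|A|B}{(|v|+1)^2}.\qquad∎$$

We next use the coupling of Bressaud, Fernández and Galves [4]. Starting from two admissible pasts, couple each new pair of symbols maximally. After $k$ consecutive agreements, a disagreement has probability at most $\beta_k\le1-\alpha$. So at the start, and after each disagreement, the probability of never disagreeing again is at least
$$\prod_{k\ge0}(1-\beta_k)\ge\theta:=e^{-B/\alpha}.$$
The expected number of disagreements is thus at most $1/\theta-1$. Also, for every event $E$ concerning the future,
$$|\mathbb P_x(E)-\mathbb P_y(E)|\le1-\theta.\tag{B.3}$$

Combining such a coupling with a Doob martingale is a known route to concentration; see [2, 6]. Taking the martingale along blocks yields a variance term proportional to the mean.

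**Lemma B.4.** *Let $\varphi$ be a $\{0,1\}$-valued function of finitely many most recent symbols, with stationary mean $\bar\varphi$, and let $S_\ell=\sum_{t=1}^\ell\varphi(X_{-\infty}^t)$. Suppose that, for all $\ell$, changing one symbol or the whole past up to time $0$ changes $S_\ell$ by at most $\rho$, where $\rho\ge1$. Then for every admissible $x$ and $z\ge1$,*
$$\mathbb P_x\Big(|S_\ell-\ell\bar\varphi|>C\big(\sqrt{\rho\ell\bar\varphi z}+\rho z\big)\Big)\le2e^{-z}.$$
*In particular, $|\sqrt{S_\ell}-\sqrt{\ell\bar\varphi}|\le C\sqrt{\rho z}$ with probability at least $1-2e^{-z}$.*

*Proof.* Put $\rho'=\rho/\theta$. The coupling gives $|\mathbb E_xS_\ell-\mathbb E_yS_\ell|\le\rho'$. Averaging over $y$,
$$|\mathbb E_xS_\ell-\ell\bar\varphi|\le\rho'\qquad\text{for all }x\text{ and }\ell.\tag{B.5}$$

Cut the times into blocks of length $\lceil\rho/\bar\varphi\rceil$, the last possibly shorter. Use a single block if $\bar\varphi=0$. There are at most $1+\ell\bar\varphi/\rho$ blocks.

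From any past, the expected count over the rest of a block is at most $3\rho'$, by (B.5). So that count reaches $\lceil6\rho'\rceil$ with probability at most $1/2$. Restarting each time it does, we find that the count $Y$ of a block satisfies $\mathbb P(Y\ge j\lceil6\rho'\rceil)\le2^{-j}$, conditionally on the past before the block.

By (B.5), the increment of the Doob martingale of $S_\ell$ over this block is at most $Y+4\rho'$ in absolute value. Its conditional moment generating function is therefore at most $e^{C\lambda^2\rho^2}$ for $|\lambda|\le1/(C\rho)$. Chernoff's bound and (B.5) give the result. ∎

**Proposition B.6.** *For large $n$, every word $v$, every admissible $x$ and every $1\le\ell\le n$,*
$$\mathbb P_x\big(|\sigma_\ell(v)-\sqrt\ell\,\sigma(v)|>C\log n\big)\le n^{-4}.$$

*Proof.* Put $z=6\log n$. Suppose that the occurrences of $bva$ are always more than $|v|/2$ apart. Then at most three of them cover a given position. Lemma B.4 with $\rho=3$ gives, with probability at least $1-2e^{-z}$,
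$$\big|\sqrt{N_\ell(bv,a)}-\sqrt{\ell\,p(bva)}\big|\le C\sqrt z.\tag{B.7}$$
Distance to $\mathcal R$ is 1-Lipschitz, so this settles the case where $v$ has no period of at most $|v|/2$.

Otherwise, let $\pi\le|v|/2$ be the least period. By Lemma B.1, (B.7) applies to every cell except that of $u=b^*va^*$. Let
$$r=p(v)-p(u)$$
be the mass of the other cells. A matrix with one nonzero entry lies in $\mathcal R$, so $\sigma(v)\le\sqrt r$. If $r=0$, both $\sigma_\ell(v)$ and $\sigma(v)$ vanish. Assume $r>0$ and put $\mu=p(v)/r\ge1$.

*Periodic stretches are short.* Let $\omega$ consist of the last $\pi$ letters of $v$. The word $v\omega$ begins with $va^*$ and ends with $b^*v$. Hence
$$r\le\big(p(v)-p(va^*)\big)+\big(p(v)-p(b^*v)\big)\le2\big(p(v)-p(v\omega)\big).$$
So the probability that $v$ ends at a given time, but not $\pi$ steps earlier, is at least $r/2$.

Let $J_0=\lceil4\mu/\theta\rceil$. For $1\le j\le J_0$, consider the event that this happens at time $-j\pi$ and is followed by $\omega^j$. These events are disjoint, and each implies that $v$ ends at time $0$. Therefore
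$$p(v)\ge J_0\,\frac r2\,\inf_y\mathbb P_y\big(X_1^{J_0\pi}=\omega^{J_0}\big).$$
The infimum is thus at most $\theta/2$. By (B.3), the same probability is at most $1-\theta/2$ for every admissible past.

Put $J=J_0\lceil2z/\theta\rceil\le C\mu z$. By iteration, $\omega^J$ has conditional probability at most $e^{-z}$ at any position. With probability at least $1-ne^{-z}$, it does not occur in $X_1^\ell$.

*The exceptional cell.* By the argument of Lemma B.1, the occurrence times of $u$ form arithmetic progressions of step $\pi$, and different progressions are more than $|v|/2$ apart. Let $\varphi$ indicate that the sequence ends with $u$ but not with $u'=b^*v\omega^Ja^*$. It counts the first $J$ terms of each progression.

An interval of $|u'|=J\pi+|v|+2$ times contains at most $4J$ counted times. Indeed, its first $J\pi$ times contain at most $J$ occurrences, and the remaining $|v|+2$ times meet at most three progressions. So Lemma B.4 applies with $\rho=4J$.

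We have $\bar\varphi=p(u)-p(u')$ and $\ell\,p(u')\le ne^{-z}\le1$. If $\omega^J$ does not occur in $X_1^\ell$, then $u'$ can end only at times up to $J\pi$, so $0\le N_\ell(b^*v,a^*)-S_\ell\le J$. Hence, with probability at least $1-(n+2)e^{-z}$,
$$\big|\sqrt{N_\ell(b^*v,a^*)}-\sqrt{\ell\,p(u)}\big|\le C\sqrt{Jz}\le Cz\sqrt\mu.\tag{B.8}$$

*Conclusion.* If $\mu\le2$, the claim follows from (B.7) and (B.8). If $\mu>2$, the error in (B.8) may be large, but we can absorb it by rescaling. In this case $p(u)\ge p(v)/2$, and (B.8) shows that
$$\tau=\sqrt{\frac{N_\ell(b^*v,a^*)}{\ell\,p(u)}}\qquad\text{satisfies}\qquad|\tau-1|\sqrt{\ell r}\le Cz.$$

The matrices $(\sqrt{N_\ell(bv,a)})$ and $\tau(\sqrt{\ell\,p(bva)})$ agree in the exceptional cell. By (B.7), their distance is at most $C\sqrt z+|\tau-1|\sqrt{\ell r}\le Cz$. Since $\mathcal R$ is a cone and $\sigma(v)\le\sqrt r$,
$$|\sigma_\ell(v)-\sqrt\ell\,\sigma(v)|\le Cz+|\tau-1|\sqrt\ell\,\sigma(v)\le C'z.$$
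The total failure probability is at most $(2|A|^2+n)e^{-z}\le n^{-4}$. ∎
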